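# Tracking Planar Curvature-Constrained Vector Fields Without Co-Design: Sharp Bounds and the Cost of Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature-constrained vector fields are currently designed together with their tracking controllers, because a field may rotate faster across its integral curves than a robot with minimum turning radius $\rho$ can turn. In this paper, we determine when such co-design is needed. Consider any continuous planar unit field whose integral curves have curvature at most $c/\rho$, with $c<1$, and never run into its finitely many singular points. First, we prove that one field-independent relay law aligns the robot with the field, from every nonsingular configuration, within distance $\rho(\pi+2\arccos\frac1{1+c})<5\pi\rho/3$. We also bound the peak orientation error. Next, an explicit field shows that both bounds are sharp, that no controller has a smaller worst-case peak, and that none can guarantee a distance below $\rho(\pi+2\arctan\sqrt c)$. Finally, for $C^1$ fields, we give a necessary and sufficient condition for tracking with an error that never grows. The smallest circular limit cycle compatible with it has radius $2.3551\ldots\rho$.

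## I. Introduction

Vector fields give a nonholonomic robot a reference orientation at every position, and so avoid replanning. If the robot has a minimum turning radius $\rho$, the integral curves must have bounded curvature. This restricts the rotation of the field along its own direction. A misaligned robot, however, moves across the integral curves, where the rate of rotation can be arbitrarily large.

Existing methods handle this difficulty in several ways. Yao *et al.* [2] stabilize the orientation error provided that saturation does not persist. Qiao *et al.* [1] remove this proviso by co-designing a curvature-constrained vector field (CVF) and a saturated law with a dynamic gain. Their design aims at a monotonically decreasing error and has a limit cycle of radius at least $6\rho$. Xiao *et al.* [3] co-design another rotationally symmetric field and a saturation-free law, and obtain almost global finite-time convergence. Both works regard co-design as essential, and both guarantees concern a particular family of fields. A further approach reshapes the field around the initial position [4].

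Relay and sliding-mode laws are classical tools for tracking gradient lines [5] and paths [6], [7]. The closest analysis to ours is that of Matveev *et al.* [8] for level-set tracking. There, the robot follows an initial turning circle until it meets the sliding surface, under assumptions that exclude critical points from the initial turning discs. We use the same two-phase picture, but derive the reaching phase from the curvature bound itself.

Two questions are left by these works. On the one hand, can every CVF be tracked, with a transient bounded independently of its gradient? On the other hand, how far can the monotone design of [1] be improved? Our contributions are as follows. They concern planar fields with finitely many singular points, none of which is reached by an integral curve in forward time.

- We prove that a single relay law tracks every continuous such field with curvature at most $c/\rho$, $c<1$, from every nonsingular configuration. The bounds on the alignment distance and the peak error depend on the field only through $c$.
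- We construct one field on which both bounds are sharp. It also gives lower bounds for all controllers, including those that know the whole field. A second field shows that the usual saturated feedforward law, with any bounded gain, has no such universal guarantee.
- We characterize the $C^1$ fields that allow a nonincreasing error. Each of their closed orbits encloses a disc of radius $2.3551\ldots\rho$, and this constant is attained. No symmetry is assumed.

Section II states the problem, and Section III develops the geometry of CVFs. Section IV treats tracking without co-design, Section V treats monotone tracking, and Section VI concludes. Proofs are in the appendices.

## II. Robot Model and Problem Statement

### A. Kinematics and Constraints

The robot has position $p=(x,y)$, orientation $\theta$, forward speed $v_x>0$ and angular velocity $\omega=v_xu$. With the travelled distance $s$ as the independent variable,

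$$p'=(\cos\theta,\sin\theta),\qquad \theta'=u,\qquad |u|\le\bar\kappa=1/\rho. \tag{1}$$

A measurable input $u$ obeying this bound is *admissible*.

**Definition 1.** Let $0<c\le1$. A *$c$-CVF* is a continuous unit vector field $\mathbf T$ on $\mathbb R^2\setminus\mathcal Z$, where the singular set $\mathcal Z$ is finite, such that:

- (C1) every integral curve has curvature at most $c\bar\kappa$, meaning that its direction angle is $c\bar\kappa$-Lipschitz;
- (C2) no integral curve reaches $\mathcal Z$ in finite forward time.

Integral curves exist by Peano's theorem and extend to all positive times. They need not be unique, so finite-time fields are included.

The field of [1], with radii $r_1<r_2<r_3$, is a $c$-CVF with $c=3\rho/\min_i(r_{i+1}-r_i)$, by the estimate in [1, App. B]. For the radii $(4\rho,8\rho,12\rho)$ used there, $c=3/4$. The field of [3] is also covered whenever it meets the curvature bound; see [3, Prop. 2].

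### B. Problem Formulation

Let $\theta_r$ be the direction angle of $\mathbf T$, and let $e=\theta-\theta_r\in(-\pi,\pi]$ be the orientation error. The robot is *aligned* when $e=0$. If $\mathbf T$ is $C^1$, let $\kappa$ be the signed curvature of its integral curves, let $\sigma=\operatorname{div}\mathbf T$, and let $\sigma_-=\max\{-\sigma,0\}$. Then $\kappa$ and $\sigma$ are the components of $\nabla\theta_r$ along and across $\mathbf T$, so

$$\theta_r'=\kappa\cos e+\sigma\sin e,\qquad e'=u-\theta_r'. \tag{2}$$

Definition 1 places no bound on $\sigma$. We seek the worst-case distance to alignment, the worst-case peak of $|e|$, and the fields for which $|e|$ need never increase.

## III. Geometry of Curvature-Constrained Vector Fields

We first identify the singular points.

**Lemma 1 (Sources).** Let $\mathbf T$ be a $c$-CVF and $z\in\mathcal Z$. For $p$ sufficiently close to $z$, the angle between $\mathbf T(p)$ and $p-z$ is at most $\arcsin\frac{c\|p-z\|}{2\rho}$.

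The next two lemmas use the fact that integral curves cannot meet with different directions.

**Lemma 2 (Turning circles).** Let $\mathbf T$ be a $c$-CVF with $c<1$, and let $C$ be a circle of radius $\rho$.

1. Suppose $\mathbf T(q)$ is tangent to $C$ at $q$. Then $\mathbf T$ points strictly outward at nearby points of $C$ ahead of $q$, in the direction $\mathbf T(q)$, and strictly inward at nearby points behind $q$.
2. At points of $C$ near a singular point lying on $C$, the field points strictly outward.

**Lemma 3 (Compression).** Let $\mathbf T$ be a $c$-CVF, let $p\ne q$ be nonsingular, and put $\nu=(q-p)/\|q-p\|$. If $0<\gamma<\pi/2$ and
$$\langle\mathbf T(p),\nu\rangle\ge\sin\gamma,\qquad \langle\mathbf T(q),\nu\rangle\le-\sin\gamma,$$
then $\|p-q\|\ge2(\rho/c)(1-\cos\gamma)$.

*Proof of Lemmas 1–3:* See Appendix A.

**Remark 1.** Lemma 3 says that a CVF can converge steeply only through a small angle. The underlying idea, that noncrossing curves with bounded second derivative obey a square-root estimate, appears in the work of Dafermos on balance laws [9]; see also [10]. Here we need an exact Euclidean form, valid for large angles and in the presence of sources.

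Equality in Lemma 3 holds for the nonsingular field $\mathbf T_*$ with direction angle

$$\theta_*(x,y)=-\operatorname{sgn}(y)\,b(|y|),\qquad b(y)=\arccos\max\{1-cy/\rho,\,0\}. \tag{3}$$

Its integral curves approach the $x$-axis vertically, join it along quarter circles of radius $\rho/c$, and then follow it. Thus $\mathbf T_*$ is a $c$-CVF.

## IV. Control Laws Without Co-Design

### A. The Relay Law

Consider the law

$$u=-\bar\kappa\operatorname{sgn}e\qquad\text{whenever } e\ne0. \tag{4}$$

A solution is any trajectory of (1) satisfying (4) almost everywhere. As usual for sliding modes, any admissible value of $u$ is allowed at $e=0$.

For $c<1$, the functions $f_\pm(\mu)=\mu\pm\frac c2(1-\mu^2)$ are increasing bijections of $[-1,1]$. Define $E_c:[0,\pi]\to[0,\pi]$ by

$$\cos e_0=f_+(\mu),\qquad \cos E_c(e_0)=f_-(\mu). \tag{5}$$

Since $1-f_\pm(\mu)=(1-\mu)\bigl(1\mp c(1+\mu)/2\bigr)$, we have
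$$\sin\frac{E_c(e_0)}2\le\sqrt{\frac{1+c}{1-c}}\,\sin\frac{e_0}2 .$$
Finally, set
$$L_{\rm rel}=\rho\Bigl(\pi+2\arccos\frac1{1+c}\Bigr),\qquad L_{\rm opt}=\rho\bigl(\pi+2\arctan\sqrt c\bigr).$$

**Theorem 1 (Universal tracking).** Let $\mathbf T$ be a $c$-CVF with $c<1$. From every configuration with $p(0)\notin\mathcal Z$, the law (4) has a solution for all $s\ge0$. Every solution has the following properties:

1. It avoids $\mathcal Z$. It consists of one arc of radius $\rho$ and length at most $L_{\rm rel}$, followed by an integral curve of $\mathbf T$.
2. It satisfies $|e(s)|\le E_c(|e(0)|)$ for all $s\ge0$.

*Proof:* See Appendix B.

**Remark 2.** Suppose that all integral curves converge to a limit cycle and that $v_x\ge v_{\min}>0$. Then the robot converges to the cycle from every configuration outside $\mathcal Z$. Of the three exceptional sets in [1, Th. 5], only the singular position remains.

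### B. Lower Bounds

**Theorem 2 (Sharpness).** Let $0<c<1$. The field $\mathbf T_*$ has the following properties:

1. The supremum of the alignment distances under (4) is $L_{\rm rel}$.
2. For each $e_0\in(0,\pi)$, there is a configuration with error $e_0$ from which every admissible input leads to $|e(s)|\ge E_c(e_0)$ for some $s$.
3. From $(x,y,\theta)=(0,0,\pi)$, no admissible input aligns the robot in a distance less than $L_{\rm opt}$.

Conversely, for every $c$-CVF and every initial configuration with $\operatorname{dist}(p(0),\mathcal Z)>2\rho$, one of the inputs $u\equiv\pm\bar\kappa$ aligns the robot within distance $L_{\rm opt}$.

*Proof:* See Appendix C.

Thus the relay law has the smallest possible worst-case peak error for every initial error. Full knowledge of the field shortens the worst-case distance only slightly, as Table I shows.

**Table I. Worst-case alignment distances**

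| $c$ | $1/4$ | $1/2$ | $3/4$ | $\to1$ |
|---|---|---|---|---|
| $L_{\rm rel}/\rho$ | 4.43 | 4.82 | 5.07 | $5\pi/3$ |
| $L_{\rm opt}/\rho$ | 4.07 | 4.37 | 4.57 | $3\pi/2$ |

**Remark 3.** Statements 1–3 also hold, up to an arbitrarily small loss, for suitable $C^1$ rotationally symmetric $c$-CVFs with one source and an attracting circular limit cycle. See the end of Appendix C.

### C. Continuous Laws

Let $\operatorname{sat}$ denote clipping to $[-\bar\kappa,\bar\kappa]$. The switching at $e=0$ can be removed if some lower bound on the divergence is known.

**Corollary 1.** Let $\mathbf T$ be a $C^1$ $c$-CVF with $c<1$ and $\sigma\ge-M\bar\kappa$, where $M\ge0$. Let $k>0$ satisfy $k^2\ge\max\{6,\,8M/(1-c)\}$. From every nonsingular configuration, the law
$$u=\operatorname{sat}\bigl(\kappa\cos e-k\bar\kappa\operatorname{sgn}(e)\sqrt{|e|}\bigr)$$
avoids $\mathcal Z$ and gives $e=0$ for all $s\ge L_{\rm rel}+16\rho/((1-c)k^2)$.

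*Proof:* See Appendix D.

This law omits the term $\sigma\sin e$ in (2). The law of [1] includes it, and has the form

$$u=\operatorname{sat}(\kappa\cos e+\sigma\sin e-ke),\qquad k=k_\omega/v_x. \tag{6}$$

Laws of this form do require a restriction on the field beyond its curvature.

**Proposition 1 (Failure of saturated feedforward).** For every $c\in(0,1)$, there is a smooth $c$-CVF, with $\mathcal Z=\{0\}$ and all integral curves converging to a circle, with the following property. For every $K$ there is $r_K$ such that every solution of (6) with a possibly varying gain $k\in[0,K]$, starting with $\|p\|>r_K$ and $e\in(-\pi,-\pi/2)$, escapes to infinity with $|e|>\pi/6$ throughout.

*Proof:* See Appendix E.

## V. The Cost of Monotone Stabilization

Since $E_c(e_0)>e_0$ on $(0,\pi)$, no curvature margin alone can guarantee the monotone decrease sought in [1].

**Definition 2.** A $C^1$ $1$-CVF is *monotonically trackable* if, from every nonsingular configuration with $|e|<\pi$, some admissible input avoids $\mathcal Z$ and keeps $|e|$ nonincreasing for all $s\ge0$.

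**Theorem 3 (Exact co-design condition).** A $C^1$ $1$-CVF is monotonically trackable if and only if

$$\kappa^2+\sigma_-^2\le\bar\kappa^2\qquad\text{on }\mathbb R^2\setminus\mathcal Z. \tag{7}$$

If $\kappa^2+\sigma_-^2\le c^2\bar\kappa^2$ with $c<1$, then the law

$$u=\kappa\cos e-\sigma_-\sin e-(1-c)\bar\kappa\operatorname{sgn}(e)\sqrt{|e|/\pi} \tag{8}$$

is admissible without clipping. From every nonsingular configuration with $|e|<\pi$, it drives $|e|$ monotonically to zero within distance $2\pi\rho/(1-c)$.

*Proof:* See Appendix F.

Condition (7) is one-sided, so the large positive divergence near a source costs nothing. The condition does limit how quickly the field can settle onto a closed orbit. Let $\alpha_*\in(0,\pi/2)$ solve $\tan\alpha_*=1+\alpha_*$, and set
$$R_*=\sec\alpha_*=2.3551\ldots$$

**Theorem 4 (Smallest limit cycle).** Every closed orbit of a monotonically trackable field encloses an open disc of radius $R_*\rho$.

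Conversely, for every $R\ge R_*\rho$, there is a monotonically trackable field with one singular point whose integral curves all converge to a circle of radius $R$. It satisfies $\kappa^2+\sigma_-^2\le(R_*/R)^2$.

*Proof:* See Appendix G.

For every $R>R_*\rho$, the law (8) tracks this field monotonically and in finite distance. Hence the radius $6\rho$ of [1] can be reduced to any value above $R_*\rho$, but not below it.

**Remark 4.** Condition (7) also shows that [1, Th. 4] needs a small correction. The radii $(\Delta,2\Delta,3\Delta)$ meet its hypotheses for all $\Delta\ge3\rho$. At distance $3\Delta/2$ from the source, however, $\partial\theta_r/\partial r=3/\Delta$, whereas the proof uses the bound $1/\Delta$. At that radius, $\sigma<0$ and $\kappa^2+\sigma^2=85/(9\Delta^2)$. Thus (7) fails for $3\rho\le\Delta<\sqrt{85}\rho/3$. The radii $(4\rho,8\rho,12\rho)$ used in [1] do satisfy (7).

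**Remark 5.** The curvature bound of [3] allows radii close to $2\rho$. This is consistent with Theorem 4, because the divergence of that field is unbounded below near its limit cycle, which violates (7).

## VI. Conclusions

For planar CVFs as in Definition 1, any positive curvature margin allows tracking by one relay law, without co-design. We have found its exact worst-case alignment distance and shown that its worst-case peak error is optimal. Monotone tracking requires exactly the additional condition (7), which forces circular limit cycles to have radius at least $R_*\rho$.

Theorems 1 and 2 do not cover $c=1$, and we have not determined the optimal alignment distance for starts within $2\rho$ of a source. Theorem 1 also fails in three dimensions. With $\rho=1$, the field $\mathbf T=(\cos2z,\sin2z,0)$ has straight integral curves. The helix with heading $d=(\sin2z,-\cos2z,1)/\sqrt2$ satisfies $d'=\mathbf T$ and $d\perp\mathbf T$. It therefore turns toward the field at the maximal rate forever without aligning.

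*In the appendices, we scale to $\rho=1$ and write $a=1/c$.*

## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** Fix $0<\ell\le\pi a/2$ such that no other singular point lies within $3\ell$ of $z$. We claim that no integral curve of length $\ell$ ends sufficiently close to $z$.

Otherwise there are integral curves $\zeta_n$ on $[-\ell,0]$ with $\zeta_n(0)\to z$. By (C1), a subsequence converges in $C^1$ to a curve $\zeta$ of curvature at most $1/a$. For $s<0$,
$$\langle z-\zeta(s),\zeta'(0)\rangle\ge a\sin(|s|/a)>0,$$
so $\zeta(s)\notin\mathcal Z$. Thus $\zeta$ is an integral curve reaching $z$, contrary to (C2).

Hence, for $p$ near $z$, a maximal backward integral curve from $p$ ends at $z$ after a length $t\le\ell$. The components $X,Y$ of $p-z$ along and across $\mathbf T(p)$ satisfy
$$X\ge a\sin(t/a),\qquad |Y|\le a(1-\cos(t/a)).$$
Therefore $X>0$ and $X^2+(a-|Y|)^2\ge a^2$. The latter says $|Y|/\|p-z\|\le\|p-z\|/(2a)$. ∎

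**Lemma 2.** For statement 1, choose coordinates with $q=0$ and $\mathbf T(q)=(1,0)$, in which $C$ is locally a graph $g$ with the disc below it. Integral curves near $q$ are graphs over a common interval.

Along a graph, the $x$-derivative of the sine of the direction angle is the curvature. So along an integral curve $y(x)$, this sine minus the corresponding sine for $C$ increases at rate at least $1-c$. The difference has the sign of $(y-g)'$.

An integral curve $y_0$ through $q$ therefore has $(y_0-g)'>0$ for $x>0$. Suppose that $\mathbf T$ is not strictly outward at $(x_1,g(x_1))$ for a small $x_1>0$. An integral curve $y_1$ through that point then has $(y_1-g)'<0$ on $[0,x_1)$. Hence $y_1(0)>y_0(0)$ and $y_1(x_1)<y_0(x_1)$. The curves meet with different slopes, which is impossible. The case $x_1<0$ is symmetric.

For statement 2, let $p,z\in C$. The vector $p-z$ points outward at $p$ and makes the angle $\arcsin(\|p-z\|/2)$ with the tangent line. Since $c<1$, Lemma 1 gives the claim. ∎

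**Lemma 3.** Suppose that the inequality fails. After decreasing $\gamma$ slightly and translating the segment slightly, we may assume that it avoids $\mathcal Z$. Pass to a subsegment with equality in both hypotheses and with $|\langle\mathbf T,\nu\rangle|\le\sin\gamma$ throughout. On it, the normal component of $\mathbf T$ has constant sign.

We can thus choose coordinates with $p=(0,d)$, $q=(0,-d)$ and $d<a(1-\cos\gamma)$. The field has positive $x$-component on the segment, and direction angles $-\gamma$ at $p$ and $\gamma$ at $q$. Put $w=a\sin\gamma$ and $B=[0,w]\times[-d,d]$.

Follow an integral curve from $p$, with direction angle $\vartheta$, while it is in the interior of $B$. Turning from $-\gamma$ to $0$ would advance $x$ by at least $w$. Turning from $-\pi/2$ to $-\pi$ would reduce $x$ by at least $a>w$. Hence $-\pi<\vartheta<0$, and the curve strictly descends.

The curve must return to $\partial B$. Otherwise $y'$ would be integrable and Lipschitz, giving $y'\to0$ and $|x'|\to1$, which is impossible in $B$. It cannot return through the top side, nor through the left side, where the field points to the right.

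Next, $(\cos\vartheta)'\le-y'/a$, so $\cos\vartheta\le m(y):=\cos\gamma+(d-y)/a$. For $y\ge0$ we have $m(y)<1$ and $dx/d(-y)\le m/\sqrt{1-m^2}$. Integration gives
$$x\le a\Bigl(\sin\gamma-\sqrt{1-m(y)^2}\Bigr)<w\qquad(y\ge0).$$
So the curve ends on the bottom side, or on the right side below the axis.

Symmetrically, an integral curve from $q$ strictly ascends and ends on the top side, or on the right side above the axis. The endpoints of the two curves interlace on $\partial B$, so the curves meet inside $B$. One descends there and the other ascends, a contradiction. ∎

## Appendix B. Proof of Theorem 1

**1) Inward arcs are short.** Let $C$ be a unit circle, and let $r$ denote the distance to its center $O$. Along an integral curve inside $C$,

$$(r^2/2)''\ge1-c>0. \tag{9}$$

Thus no integral curve stays inside forever.

Let $I$ be a maximal open arc of $C$ on which $\mathbf T$ is defined and strictly inward. By (9) and (C2), $I\ne C$. By Lemma 2, the endpoints of $I$ are nonsingular and distinct, and at each of them $\mathbf T$ is tangent to $C$ and points away from $I$.

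Suppose that $I$ has length $\pi+2\gamma$ with $0<\gamma<\pi/2$. Its endpoints are at distance $2\cos\gamma$, and they satisfy the hypotheses of Lemma 3 with equality. Hence $\cos\gamma\ge a(1-\cos\gamma)$, that is, $\cos\gamma\ge1/(1+c)$. Every inward arc therefore has length at most $L_{\rm rel}$.

**2) Form of the solutions.** While $0<e<\pi$, the robot moves clockwise on a unit circle $C$, and $\mathbf T$ points strictly into $C$ at its position. By Lemma 2, this motion cannot end at a singular point. It cannot end with $e=\pi$ either, because the preceding positions would lie ahead of that tangency point, where $\mathbf T$ points outward. By step 1, it ends with $e=0$ within distance $L_{\rm rel}$. The case $-\pi<e<0$ is symmetric.

If $e$ later left zero, the robot would follow a unit circle with $\mathbf T$ strictly inward just ahead of a tangency point. This contradicts Lemma 2. So it follows an integral curve, which avoids $\mathcal Z$ by (C2).

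If $e(0)=\pi$, then (4) and Lemma 2 prevent $e=\pi$ on an interval. The preceding analysis applies from arbitrarily small positive $s$. In all cases, the turning arc prescribed by (4), followed by any integral curve, is a global solution.

**3) Peak error.** The cases $e(0)\in\{0,\pi\}$ are now immediate, so assume $0<e(0)<\pi$. Let $I\subset C$ be the inward arc containing the robot, and take $O$ as the origin.

By (9), an integral curve entering at a point of $I$ has a unique point nearest to $O$, and then leaves the disc at a point outside $I$. Call this piece a *chord*. It is simple, since a loop could be repeated forever inside the disc. Let $K$ be the closed part of the disc on its left. Let $m$ be the signed distance from $O$ to $K$, negative when $O$ is interior to $K$.

Consider $J=yT_x-xT_y$ along the chord. At the entry point, $J=\cos e$. At the point nearest to $O$, $J=m$. By (C1), $|J'|\le c|(r^2/2)'|$, and $r$ decreases from $1$ to $|m|$ between these points. Therefore

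$$f_-(m)\le\cos e\le f_+(m). \tag{10}$$

Take a chord from $p(0)$ and another from a later position $p(s)\in I$, with regions $K_0,K_s$ and signed distances $m_0,m_s$. If they meet, let the second follow the first from their first common point.

The second chord starts on the circular boundary of $K_0$ and stays in $K_0$. It exits beyond $p(s)$, because the arc from $p(0)$ to $p(s)$ lies in $I$. Hence $K_s\subset K_0$ and $m_s\ge m_0$. With $\mu$ defined by (5) for $e_0=e(0)$, inequality (10) gives $m_0\ge\mu$. Consequently,
$$\cos e(s)\ge f_-(m_s)\ge f_-(\mu)=\cos E_c(e(0)).\qquad∎$$

## Appendix C. Proofs of Theorem 2 and Remark 3

**1) The relay distance.** At the point $(\cos t,\sin t)$, $0\le t\le\pi$, the radial component of $\mathbf T_*$ is $\cos(t+b(\sin t))$. It is negative for $t\ge\pi/2$. For $t<\pi/2$, it is negative exactly when $\sin t>1/(1+c)$. By symmetry in the $x$-axis, the unit circle has an inward arc of length $L_{\rm rel}$. A robot starting clockwise near the beginning of this arc follows it to its end.

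**2) The peak error.** Let $\mu\in(-1,1)$ and $E=E_c(e_0)$ be given by (5). Put
$$y_1=-\frac{1-\mu^2}{2(a-\mu)},\qquad y_2=\frac{1-\mu^2}{2(a+\mu)},\qquad \vartheta(y)=\arccos(y+\mu).$$
Then $-(1+\mu)/2<y_1<0<y_2<(1-\mu)/2$. Write $\vartheta_i=\vartheta(y_i)$ and $b_i=b(|y_i|)$. Substitution gives $\sin\vartheta_i=a\sin b_i$, and hence
$$\cos(\vartheta_1-b_1)=f_+(\mu),\qquad \sin(\vartheta_1-b_1)=(a-\mu)\sin b_1>0,$$
$$\cos(\vartheta_2+b_2)=f_-(\mu),\qquad \sin(\vartheta_2+b_2)=(a+\mu)\sin b_2>0.$$
Thus $\vartheta_1-b_1=e_0$ and $\vartheta_2+b_2=E<\pi$.

Start at height $y_1$ with orientation $\vartheta_1$, and suppose that $|e|<E$ forever. While $0<\theta<\pi$, the height increases and
$$(y\pm\cos\theta)'=(1\mp u)\sin\theta\ge0.$$
Therefore $2y_1+\mu-y\le\cos\theta\le y+\mu$.

For $y\le y_2$, the upper bound keeps $\theta$ away from $0$. For $y\le0$, the lower bound keeps it away from $\pi$. For $y\ge0$, we have $\theta\le e<E$. So $\theta$ stays in a compact subinterval of $(0,\pi)$ while $y\le y_2$, and the robot reaches height $y_2$. There $e\ge\vartheta_2+b_2=E$, a contradiction.

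**3) The distance for arbitrary inputs.** Put $\psi_*=2\arctan\sqrt c<\pi/2$, so that

$$1+\cos\psi_*=a(1-\cos\psi_*). \tag{11}$$

Let $\theta$ be continuous with $\theta(0)=\pi$, and suppose that the robot is aligned at $L<\pi+\psi_*$. By reflection, assume $y(L)\ge0$. Put $\psi=b(y(L))$. Then $y(L)\ge a(1-\cos\psi)$, with equality if $\psi<\pi/2$. Since $L<3\pi/2$, there are two cases.

*Case $\theta(L)=-\psi$.* Here $L\ge\pi+\psi$, so $\psi<\psi_*$. Also $\pi-L\le\theta\le L-\psi$ throughout, which gives $\sin\theta\ge-\sin\psi_*$. Hence
$$y(L)=\int_0^L(-u)\sin\theta\,ds+\int_0^L(1+u)\sin\theta\,ds\ge1+\cos\psi-(L-\pi-\psi)\sin\psi_*.$$
Using $y(L)=a(1-\cos\psi)$ and (11), we obtain
$$(a+1)(\cos\psi-\cos\psi_*)<(\psi_*-\psi)\sin\psi_*.$$
Concavity of the sine gives $\cos\psi-\cos\psi_*\ge\frac12(\psi_*-\psi)\sin\psi_*$. Since $a>1$, this is a contradiction.

*Case $\theta(L)=2\pi-\psi$.* If $\theta$ reaches $2\pi$, its passage from $\pi$ to $2\pi$ takes length at least $\pi$ and lowers $y$ by at least $2$. The remaining length is below $\pi/2$, so $y(L)<0$, a contradiction.

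Otherwise, let $s_1$ be the last parameter with $\theta=\pi$. Then $s_1\le L-(\pi-\psi)<\pi$. On $[0,s_1]$ we have $|\theta-\pi|\le\min\{s,s_1-s\}$, so $y(s_1)\le2(1-\cos(s_1/2))<2$. On $[s_1,L]$ the height falls by at least $1+\cos\psi$. Thus $y(L)<1-\cos\psi$, again a contradiction.

**4) The converse.** Place the robot at $(0,0,\pi)$, and assume $e(0)\ne0$. The convex hull of its two turning discs avoids $\mathcal Z$. On this hull, choose a continuous real angle $\theta_r$ with $\pi-\theta_r(0)\in(0,2\pi)$.

Suppose that neither turn aligns within length $\pi+\psi_*$. Then $\theta-\theta_r\in(0,2\pi)$ along both. The turns end at $Q_\pm=(\sin\psi_*,\pm(1+\cos\psi_*))$, with orientations $-\psi_*$ and $2\pi+\psi_*$, respectively. Hence $\theta_r(Q_+)<-\psi_*$ and $\theta_r(Q_-)>\psi_*$.

The open segment $Q_+Q_-$ therefore contains a point with $\theta_r=-\psi_*$ above a point with $\theta_r=\psi_*$. By Lemma 3 and (11), their distance is at least $2(1+\cos\psi_*)=\|Q_+-Q_-\|$, which is impossible. ∎

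**5) Remark 3.** In polar coordinates $(r,\varphi)$, a field with direction angle $\varphi+h(r)$ satisfies

$$\kappa=\frac1r\frac{d(r\sin h)}{dr},\qquad \sigma=\frac1r\frac{d(r\cos h)}{dr},\qquad \kappa^2+\sigma^2=\Bigl(\frac{dh}{dr}\Bigr)^2+\frac1{r^2}. \tag{12}$$

Its integral curves obey $r'=\cos h$.

Solve $d\beta/dy=1/((a+\varepsilon)(|\sin\beta|+\varepsilon))$ with $\beta(0)=0$. Truncate $\beta$ at $\pm\pi/2$, and round the two corners with slope in $[0,1/(a+\varepsilon)]$. Set $h(r)=\pi/2+\beta(r-R)$. By (12), this is a $c$-CVF for large $R$, and all its integral curves converge to $r=R$.

Let $\varepsilon\to0$ and $R\to\infty$. In coordinates based at a point of the cycle, these fields converge locally uniformly to $\mathbf T_*$. Strict inwardness on compact arcs persists, which transfers statement 1. Statements 2 and 3 transfer because admissible trajectories with convergent initial data have subsequences converging locally in $C^1$ to admissible trajectories. ∎

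## Appendix D. Proof of Corollary 1

For $|e|\ge4/k^2$, the law equals (4). By Theorem 1, the robot reaches $|e|\le4/k^2$ within distance $L_{\rm rel}$ while avoiding $\mathcal Z$. For $0<|e|\le4/k^2$, equation (2) gives
$$|e|'\le-\min\{k\sqrt{|e|},\,1-c\}+M|e|\le-\Bigl(\frac{(1-c)k}2-\frac{2M}k\Bigr)\sqrt{|e|}\le-\frac{(1-c)k}4\sqrt{|e|}.$$
So the error vanishes within a further distance $16/((1-c)k^2)$ and remains zero.

By Lemma 1, a trajectory of (1) can arrive at a singular point only with $|e|\to\pi$. Since $|e|\le2/3$ in this phase, the robot avoids $\mathcal Z$. ∎

## Appendix E. Proof of Proposition 1

Let $f$ be smooth and $1$-periodic, with $|f|\le1$ and slope $-1$ on $[0,3/4]$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and strictly between these values elsewhere. Take the field with direction angle $\varphi+h(r)$, where
$$h(r)=\frac\pi2\,\chi\Bigl(\frac{2r}R-1\Bigr)+\eta(r),\qquad \eta(r)=\varepsilon\,\chi(r-R)\,\frac{2+f(r^3)}r.$$
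Here $\eta=O(\varepsilon/r)$ and $d\eta/dr=O(\varepsilon r)$, so (12) gives $\kappa=O(1/R+\varepsilon^2)$. Choose $R$ and $\varepsilon$ so that $|\kappa|\le c$ and $\eta<\pi/6$. All integral curves converge to $r=R$.

For a robot with $r>R+1$, put $\psi=\pi/2-(\theta-\varphi)$. Then
$$e=-(\psi+\eta),\quad r'=\sin\psi,\quad \psi'=\frac{\cos\psi}r-u,\quad \theta_r'=\frac{\cos\psi}r+\frac{d\eta}{dr}\sin\psi.$$
Initially $\psi>\pi/3$. The error cannot reach $-\pi$: near such a state $|\theta_r'|<1$, so (6) gives $u\ge\theta_r'$ and $e'\ge0$. Thus $\psi<\pi-\eta$, and $r$ increases as long as $\psi\ge\pi/6$.

Suppose that $\psi$ reaches $\pi/6$ for a first time. Consider the preceding interval on which it passes from $\pi/3$ to $\pi/6$ while staying between these values. Let $G=\{r: r^3\bmod1\in[0,3/4]\}$. On $G$ we have $d\eta/dr\le-3\varepsilon r$. For large $r_K$, it follows that
$$\theta_r'-ke\le1-\tfrac32\varepsilon r+K\pi\le-1\qquad(r\in G),$$
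so $u=-1$ there. Consequently, $d(-\cos\psi)/dr=\psi'$ is at least $1$ on $G$ and at least $-1$ off $G$.

For large $r_K$, each relevant interval $[n^{1/3},(n+1)^{1/3}]$ has length below $1/8$, and $G$ occupies more than half of it. So $-\cos\psi$ falls by less than $1/4$. This contradicts $\cos(\pi/6)-\cos(\pi/3)>1/4$.

Hence $|e|>\psi>\pi/6$ forever. Finally, $r'\ge\min\{1/2,\sin\eta(r)\}$, which is bounded away from zero on bounded ranges of $r\ge r_K$. Thus $r\to\infty$. ∎

## Appendix F. Proof of Theorem 3

Fix a nonsingular position and $e_0\in(0,\pi)$. By (2) and continuity, $|e|$ can be kept from increasing from both initial errors $\pm e_0$ only if
$$|\kappa\cos e_0|-\sigma\sin e_0\le1.$$
The supremum of the left side over $e_0$ is $\sqrt{\kappa^2+\sigma_-^2}$. This proves necessity.

Conversely, suppose that $\kappa^2+\sigma_-^2\le c^2$ with $c\le1$. By the Cauchy–Schwarz inequality, (8) is admissible. It is continuous for $|e|<\pi$, and by (2),
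$$e'=-\max\{\sigma,0\}\sin e-(1-c)\operatorname{sgn}(e)\sqrt{|e|/\pi}.$$
Thus $|e|$ is nonincreasing. It stays away from $\pi$, so the robot avoids $\mathcal Z$ by Lemma 1. For $c<1$, integration gives $e=0$ within distance $2\pi/(1-c)$. ∎

## Appendix G. Proof of Theorem 4

Define
$$\Psi(r)=\begin{cases}\arcsin(r/2),&r\le\sqrt2,\\ \arcsin(1/r),&r\ge\sqrt2,\end{cases}\qquad H(r)=\begin{cases}\Psi(r),&r\le\sqrt2,\\ \Psi(r)+\sqrt{r^2-1}-1,&r\ge\sqrt2.\end{cases}$$
The function $H$ is $C^1$ and increasing, with $dH/dr=\sqrt{1-r^{-2}}$ for $r\ge\sqrt2$. Moreover,
$$H(R_*)=\pi/2-\alpha_*+\tan\alpha_*-1=\pi/2.$$

**1) Lower bound.** By the Poincaré index theorem, a closed orbit $\Gamma$ encloses a singular point. Take this point as the origin. Let $r_0$ be its distance to $\Gamma\cup(\mathcal Z\setminus\{0\})$, and suppose that $r_0<R_*$.

By Lemma 1, on $0<r<r_0$ the field has direction angle $\varphi+h(r,\varphi)$, where $h$ is real-valued, $C^1$, and tends to $0$ at the origin.

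We test the field along the curves with orientation $\varphi+\Psi(r)$. Each starts at the origin and consists of a quarter of a unit circle followed by a ray. One such curve passes through every point, and $r$ increases along it. On these curves,
$$(\varphi+H)'=\frac{\sin\Psi}r+\frac{dH}{dr}\cos\Psi=1.$$

Put $w=h-H$. Wherever $0<w<\pi/2$, the error $e=\Psi-h$ of the test curve lies in $(-\pi,0)$. Then (2) and (7) give
$$(\varphi+h)'\le|\kappa\cos e|+\sigma_-|\sin e|\le1,$$
so $w'\le0$. Since $w\to0$ at the origin, it follows that $w\le0$ throughout. Applying the same argument to the mirror image of the field gives
$$|h|\le H(r_0)<\pi/2\qquad(0<r<r_0).$$

Now move radially toward a point of $\Gamma\cup\mathcal Z$ at distance $r_0$. If it lies on $\Gamma$, the field there is perpendicular to the radius, so $\cos h\to0$. If it is singular, Lemma 1 gives $\cos h\to-1$. Both contradict the bound on $h$. Hence $r_0\ge R_*$.

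**2) Construction.** Set $h=H$ on $(0,R_*]$. For $r>R_*$, continue it by
$$\frac{dh}{dr}=\max\{R_*+1-r,\,0\}\,\frac{dH}{dr}.$$
Then $h$ is $C^1$, and $\pi/2<h<\pi$ for $r>R_*$. Take the field with direction angle $\varphi+h(r)$.

By (12), we have $\kappa=1$ and $\sigma\ge0$ for $r\le\sqrt2$, and $\kappa^2+\sigma^2\le1$ for $r\ge\sqrt2$. Thus (7) holds. Since $r'=\cos h$, every integral curve converges to the circle $r=R_*$, and (C2) holds. Dilation by $R/R_*$ gives the required field. ∎
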